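# How much sorting does demixing need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Demixing asks for the largest share of a simulated sample that can be kept when it is mixed with a correction distribution so that the two-sample Kolmogorov-Smirnov test no longer rejects. Munteanu and Wornowizki solve this problem up to a tolerance $\varepsilon$ in time $O(n\log(1/\varepsilon))$ once the $n$ observations are ordered. We determine its cost for two unordered samples of equal size at a fixed significance level $\alpha$. Let $1/n\le\varepsilon\le1/10$, allow a failure probability $\eta\le1/3$, and put $Q=\min\{\varepsilon^{-2}\log_2(1/\eta),\,n/\varepsilon\}$. We prove that $\Theta(n\log_2(1+Q/n))$ comparisons are necessary and sufficient, with leading constant 1 when $Q/n\to\infty$ and $\eta\to0$. The lower bound already holds for carrying out the test with tolerance $\varepsilon$. For algorithms that never err, we prove the bound $\Omega(n\log(1/\varepsilon))$ even in algebraic computation trees. Finally, under the null hypothesis the best error-free implementation of the exact test makes $(\frac{1-\alpha}{2}+o(1))\,n\log_2n$ comparisons on average.

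## 1 Introduction

Suppose that measurements $x_1,\dots,x_m$ are to be compared with the output $y_1,\dots,y_m$ of a simulation. Let $F_e$ and $G_e$ be the two empirical distribution functions, and put $n=2m$. The two-sample Kolmogorov-Smirnov test at level $\alpha$ rejects when

$$\Delta=\|F_e-G_e\|>\delta,\qquad \delta=\frac{2K_\alpha}{\sqrt n}.$$

Here $\|\cdot\|$ is the supremum norm and $K_\alpha$ is the $(1-\alpha)$-quantile of the supremum norm of a Brownian bridge.

After a rejection, Munteanu and Wornowizki [12] look for the largest shrinkage factor $s$ such that some mixture $sG_e+(1-s)\mathcal H$ lies within $\delta$ of $F_e$. Their Theorem 7 bounds the runtime by $O(n\log(1/\varepsilon))$ if the band may be violated by $\varepsilon$. The analysis counts passes through the ordered joint sample, so it does not cover the cost of ordering raw data. Since the answer is only needed approximately, it is not clear how much of that cost is unavoidable.

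We answer this question for all tolerances $1/n\le\varepsilon\le1/10$ and all failure probabilities $0\le\eta\le1/3$. With logarithms to base 2, put

$$\beta=\min\{\log(1/\eta),\,\varepsilon n\},\qquad Q=\beta/\varepsilon^2,\qquad \Lambda=\log(Q/n).\tag{1}$$

The optimal number of comparisons is $\Theta(n\log(1+Q/n))$. For $\Lambda\ge2$ it lies between

$$(1-2\eta)\,n\Lambda-O(n\log\Lambda)\qquad\text{and}\qquad n\Lambda+O(n\log\Lambda).$$

For example, take $\varepsilon=n^{-1/2}$, which is the order of the band's radius. An error-free algorithm then needs half as many comparisons as sorting. A failure probability of $1/n$ lowers the cost to $(1+o(1))\,n\log\log n$, and a constant one lowers it to $\Theta(n)$.

The four arithmetic operations do not help an error-free algorithm by more than a constant factor: the order $n\log(1/\varepsilon)$ of [12] is optimal for algebraic computation trees on unordered data. In that model, even approximating the optimal shrinkage factor within $0.49$ takes $\Omega(n\log n)$ steps.

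Earlier work on the one-dimensional test provides algorithms. Gonzalez et al. [6] compute the one-sample statistic in linear time by bucketing the values of the known distribution function. Lall [9] approximates the statistic from quantile summaries. Jacobs et al. [7], building on Matheny and Phillips [10], approximate it in time $O(n\log n)$ or $O(\varepsilon^{-2}\log(1/\varepsilon)\log(1/\eta))$. The hardness results in [7, 10] are conditional and concern higher dimensions.

The closest unconditional lower bounds are those for multiple selection (see [8]) and for finding repeated elements, by comparisons [11] or by algebraic computation trees [14]. The former count possible outputs, whereas a test outputs one bit. The latter concern an exact threshold, whereas we allow a gap between the two answers and, for comparisons, random errors. We know of no earlier superlinear lower bound for the one-dimensional test with a tolerance, or for demixing.

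Our proofs borrow three known ideas. The comparison bounds use Stanley's transfer map [13], which Yao [15] and Cardinal et al. [3] applied to distances between comparable elements in quantum sorting. The algebraic bound adapts Vitushkin's way of counting the grid boxes that meet a set (see [16]). The matching algorithm combines the net-and-sample scheme of [10] with multilevel Monte Carlo sampling [5].

Section 2 states the problems and the models of computation. Section 3 describes the algorithm, and Section 4 contains its analysis and the lower bounds. Section 5 applies the methods to data satisfying the null hypothesis, and Section 6 lists open questions.

## 2 Problem Definition

Throughout, $\alpha\in(0,1)$ is fixed, $n=2m$ is sufficiently large, and the observations are distinct. Implied constants depend on $\alpha$ only. Unless stated otherwise, $1/n\le\varepsilon\le1/10$ and $0\le\eta\le1/3$. With $\log(1/0)=\infty$, the quantities in (1) satisfy $\beta\ge1$ and $\Lambda\le\log n$.

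The optimal shrinkage factor is

$$s_{opt}=\max\{s\in[0,1]:\ \|sG_e+(1-s)\mathcal H-F_e\|\le\delta\text{ for some distribution function }\mathcal H\}.$$

This is the value of Problem 1 in [12]. Improper functions $\mathcal H$ are admitted there, but their missing mass can be placed on the largest observation. The algorithm of [12] maintains an upper bound on $s_{opt}$ and stops when its mixture is within $\varepsilon$ of the band. We formalise this stopping rule as follows.

**Problem D.** Find $s\in[s_{opt},1]$ and a distribution function $\mathcal H$ with $\|sG_e+(1-s)\mathcal H-F_e\|\le\delta+\varepsilon$.

Our lower bounds hold for an easier task.

**Problem T.** Accept if $\Delta\le\delta$, and reject if $\Delta>\delta+\varepsilon$. Otherwise either answer is allowed.

A solution of Problem D solves Problem T by accepting exactly when $s=1$. For $\varepsilon=0$, Problem T is the usual test.

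A *comparison algorithm* obtains information on the observations only by comparing two of them. It may be randomised, and it must fail with probability at most $\eta$ on every input. Its *cost* is the maximum over all inputs of the expected number of comparisons. It is *error-free* if $\eta=0$. Runtimes refer to a unit-cost machine that can draw random indices.

An *algebraic computation tree* applies $+,-,\times,/$ to inputs, earlier results and real constants, and it branches three ways on signs. The sign of a divisor is tested before each division. Rounding to integers is not available.

## 3 The Algorithm

The algorithm in this section shows that our lower bounds are attained. A *$\theta$-summary* of a sample is a distribution function within $\theta$ of its empirical distribution function, given as an ordered list of $O(1/\theta)$ jumps at sample points. The main procedure runs the binary search of [12] on two summaries.

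**Algorithm 1: Demix**

1. Compute $\widehat F$ and $\widehat G$ by applying Algorithm 2 to each sample. Merge their jump points into $z_1<\dots<z_p$.
2. Put $\delta'=\delta+\varepsilon/4$. Call $s$ *feasible* if $\|s\widehat G+(1-s)\mathcal H-\widehat F\|\le\delta'$ for some distribution function $\mathcal H$.
3. By bisection, find a feasible $\hat s$ within $\varepsilon/4$ of the largest feasible value, and a corresponding $\mathcal H$.
4. Return $\min\{1,\hat s+\varepsilon/4\}$ and $\mathcal H$.

Feasibility is checked in one pass, as in [12, Lemma 1]. Put

$$A(z_i)=\max\Big\{0,\ \max_{j\le i}\big(\widehat F(z_j)-\delta'-s\widehat G(z_j)\big)\Big\}\quad(i<p),\qquad A(z_p)=1-s.$$

Every admissible $(1-s)\mathcal H$ is at least $A$ at $z_1,\dots,z_{p-1}$. Hence $s$ is feasible if and only if $A$ is nondecreasing and $s\widehat G+A\le\widehat F+\delta'$ at all $z_i$. In that case we take $(1-s)\mathcal H=A$, with $\mathcal H$ arbitrary if $s=1$. The feasible values form an interval containing 0, because part of $\widehat G$ can be absorbed into $\mathcal H$.

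### 3.1 The summary step

To *split* a sample into $k$ blocks means to partition it into sets of consecutive ranks whose sizes differ by at most one, and to find their maxima. Recursive median selection does this deterministically in time $O(m\log 2k)$. The multiple quickselect of Kaligosi et al. [8] does it without error in $m\log k+O(m)$ expected comparisons.

**Algorithm 2: Summarise**

1. Put $\theta=\varepsilon/8$ and $V=\theta^{-2}\log(2/\eta)$. If $V\le m$, apply Algorithm 3 with parameters $(\theta,\eta/2)$ and return its output.
2. Put $u=V/m$, $k=\lceil u\log 2u\rceil$ and $k_0=\min\{m,\lceil1/\theta\rceil\}$. For $\eta=0$ this means $k=\infty$.
3. If $k\ge k_0$, split into $k_0$ blocks and place the mass of each block on its maximum.
4. Otherwise split into $k$ blocks and apply Algorithm 3 to each, with parameters $(\theta k/2,\ \eta/(2k))$. Combine the outputs with weights proportional to the block sizes.

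### 3.2 The multilevel step

This subroutine receives $\ell$ observations, an accuracy $\tau\in(0,1)$ and a failure probability $\zeta\in(0,1/3]$. All draws are uniform and with replacement. Many draws are located coarsely, and few are located finely.

**Algorithm 3: Multilevel**

1. Let $K$ be the least power of two with $K\ge10/\tau$. If $\ell<K$, sort and return the empirical distribution function.
2. Put $q=\lceil4\ln(K/\zeta)\rceil$ and make $Kq$ draws. For $1\le i<K$, let $p_i$ be the $(iq)$-th smallest draw. Put $p_0=-\infty$ and $p_K=\infty$.
3. For $j=1,\dots,\log K$, group the intervals $(p_{i-1},p_i]$ into $2^j$ *level-$j$ intervals*, each consisting of $K/2^j$ consecutive ones. Estimate their masses by relative frequencies in $$m_j=\big\lceil12^3\,\tau^{-2}\,2^{-j/2}\ln(4^{j+1}/\zeta)\big\rceil$$ fresh draws.
4. Write $(-\infty,p_i]$ as a disjoint union of at most one interval per level, and let $v_i$ be the sum of their estimates.
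5. Replace $v_i$ by $\min\{1,\max_{i'\le i}v_{i'}\}$, and then set $v_0=0$ and $v_{K-1}=1$. Return the function equal to $v_i$ on $[p_i,p_{i+1})$.

## 4 Analysis and lower bounds

After fixing notation, we analyse the algorithm. We then prove matching lower bounds, first for comparisons and then for algebraic computation trees.

### 4.1 Preliminaries

The *word* of an input lists the letters $\mathtt x$ and $\mathtt y$ in the order of the joint sample. Let $W(j)$ be the number of letters $\mathtt y$ minus the number of letters $\mathtt x$ among the first $j$. Then $m\Delta=\max_j|W(j)|$. A *random input with a given word* is uniform among the $(m!)^2$ orderings with that word.

Two observations are *partners* in a run if they are compared in it. The *gap* $r_i$ of observation $i$ is the distance from its rank to the nearest of the following: the ranks of its partners, $0$, and $n+1$.

We measure the Kullback-Leibler divergence $\mathrm{KL}$ with natural logarithms. If an event has probabilities $p$ and $p'$ under $P_0$ and $P_1$, then Pinsker's inequality and data processing give

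$$p\le p'+\sqrt{\mathrm{KL}(P_0\|P_1)/2},\qquad p\ln(1/p')\le \mathrm{KL}(P_0\|P_1)+\ln2.\tag{2}$$

The null hypothesis $H_0$ states that all observations are independent with one continuous distribution. By Smirnov's theorem (see [4]), $\sqrt n\,\Delta$ then has a continuous limit law, and $P(\Delta\le\delta)\to1-\alpha$.

### 4.2 Correctness and runtime of the algorithm

We begin with the innermost subroutine.

**Lemma 1.** *Algorithm 3 runs in time $O(\tau^{-2}\log(1/\zeta))$ and returns a $\tau$-summary with probability at least $1-\zeta$.*

*Proof.* The case $\ell<K$ is immediate. Otherwise, step 2 takes time $O(Kq\log K)$ by multiple selection, level $j$ takes time $O(jm_j+2^j)$, and steps 4 and 5 take time $O(K\log K)$. These bounds sum to the stated runtime.

Cut the ordered sample into groups of $\lceil2\ell/K\rceil$ observations and a smaller remainder. There are at most $K/2$ full groups. By Chernoff's bound, each receives more than $q$ draws in step 2, except with probability $e^{-q/4}\le\zeta/K$. An open interval $(p_{i-1},p_i)$ contains at most $q$ draws. So with probability at least $1-\zeta/2$ no such interval contains a full group, and each $(p_{i-1},p_i]$ has mass at most $4/K+1/\ell\le5/K$. Condition on pivots with this property.

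A level-$j$ interval has mass at most $5\cdot2^{-j}$. Put $\tau_j=\tau2^{-j/4}/12$. Since $\tau<20/K$, we have $\tau_j\le2\cdot2^{-j}$. By Bernstein's inequality, the estimate for such an interval errs by more than $\tau_j$ with probability at most

$$2\exp\Big(-\frac{m_j\tau_j^2}{12\cdot2^{-j}}\Big)\le\frac{2\zeta}{4^{j+1}}.$$

The sum over all intervals and levels is at most $\zeta/2$. If none of these events occurs, each $v_i$ is within $\sum_j\tau_j<\tau/2$ of the mass of $(-\infty,p_i]$. Step 5 preserves this bound. Between consecutive pivots the empirical distribution function grows by at most $5/K\le\tau/2$, which completes the proof. □

Splitting prevents the errors of different blocks from adding up.

**Lemma 2.** *Algorithm 2 returns an $(\varepsilon/8)$-summary with probability at least $1-\eta/2$, in time $O(n\log(1+Q/n))$. For $\Lambda\ge2$ it can be implemented with $m\Lambda+O(m\log\Lambda)$ expected comparisons.*

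*Proof.* If $V\le m$, then $\beta=\log(1/\eta)$, $V=\Theta(Q)$ and $Q\le n$, so Lemma 1 gives the claim. Let $V>m$, which implies $Q=\Omega(n)$.

In step 3 the error is at most $(\lceil m/k_0\rceil-1)/m\le\theta$. In step 4 we have $k<1/\theta$, and all calls succeed with probability at least $1-\eta/2$. At any point at most one block contributes an error. That block has mass at most $2/k$, so the error is at most $\theta$. There are $O(1/\theta)$ jumps in total, and the calls take time

$$O\big(k(\theta k)^{-2}\log(2k/\eta)\big)=O\big(V\log(2k)/k\big)=O(m).$$

It remains to count the split. Put $\Lambda'=\max\{\Lambda,2\}$. If $\beta=\varepsilon n$, then $k_0=O(2^\Lambda)$. Otherwise $u=O(2^\Lambda)$ and $k=O(\Lambda'2^{\Lambda'})$. In both cases $\log\min\{k,k_0\}\le\Lambda'+\log\Lambda'+O(1)$, and both bounds follow. □

**Theorem 3.** *Algorithm 1 solves Problem D with failure probability at most $\eta$ in time $O(n\log(1+Q/n))$, deterministically if $\eta=0$. For $\Lambda\ge2$ it can be implemented with cost $n\Lambda+O(n\log\Lambda)$.*

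*Proof.* Suppose both summaries are valid. Exchanging them with $F_e$ and $G_e$ changes the distance of any mixture by at most $\varepsilon/4$. Hence $s_{opt}$ is feasible, and the returned factor is at least $s_{opt}$. Raising $\hat s$ in step 4 changes the mixture by at most $\varepsilon/4$, so the final distance is at most $\delta+3\varepsilon/4$.

Merging takes $O(1/\varepsilon)=O(n)$ comparisons. Bisection compares no observations and takes time $O(\varepsilon^{-1}\log(1/\varepsilon))$. Recall that $Q\ge\varepsilon^{-2}$. If $\varepsilon\ge n^{-2/3}$, these two steps take time $O(\min\{n,Q\})$. Otherwise $Q/n\ge n^{1/3}$, and they take time $O(n\log n)=O(n\Lambda)$. Lemma 2 covers the rest. □

### 4.3 Lower bounds for comparison algorithms

The proof has two parts. A correct algorithm must compare almost every observation with one of nearby rank, and finding such partners is expensive. The next lemma establishes the second part with the sharp constant, for every word.

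**Lemma 4.** *Fix a deterministic comparison algorithm, a word and a number $h\ge1$. On a random input with this word, the following holds with probability at least $1-2^{2-n}$. The number $T$ of comparisons satisfies*

$$T\ge|J|\log(n/h)-40n\qquad\text{for every set }J\text{ of observations with }\sum_{i\in J}r_i\le hn.\tag{3}$$

*Proof.* We may assume $h\le n$. First let the input $u$ be uniform on $(0,1)^n$. Let $d_i$ be the distance from $u_i$ down to its nearest smaller partner, or to 0 if there is none. Let $e_i$ be the distance up to its nearest larger partner, or to 1. Put

$$g_i=\min\{d_i,e_i\},\qquad \sigma_i=\max\{0,\lfloor\log(d_i/e_i)\rfloor\}.$$

Then $d_i\le2^{\sigma_i+1}g_i$. We write $|\sigma|=\sum_i\sigma_i$.

*Step 1: $P(|\sigma|>16n)\le4^{-n}$.* For $b\in\mathbb N_0^n$ with support $A$, let $E_b$ be the event that every $i\in A$ satisfies $\sigma_i\ge b_i$ and does not have its nearest larger partner in $A$. We claim that $P(E_b)\le2^{-|b|}$.

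Let $S$ be the region of one leaf of the decision tree, on which all partners and comparison outcomes are fixed. For $i\in A$, let $c_i$ be the minimum of 1 and the values of the larger partners of $i$ outside $A$. Consider the map

$$u_i'=c_i-2^{b_i}(c_i-u_i)\quad(i\in A),\qquad u_i'=u_i\quad(i\notin A).$$

The $c_i$ depend only on coordinates outside $A$. The map is therefore injective and multiplies volumes by $2^{|b|}$.

On $E_b\cap S$ we have $c_i-u_i=e_i$ and $2^{b_i}e_i\le d_i$ for $i\in A$. Thus $u_i-d_i<u_i'\le u_i$ for all $i$. If $j$ is a smaller partner of $i$, then

$$u_j'\le u_j\le u_i-d_i<u_i'.$$

So $E_b\cap S$ is mapped into $S$, and summing over the leaves proves the claim.

Joining each observation to its nearest larger partner gives a forest, which we colour properly with two colours. If $|\sigma|>16n$, then the restriction $b$ of $\sigma$ to one of the colour classes has $|b|>8n$, and $E_b$ occurs. Hence

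$$P(|\sigma|>16n)\le\sum_{|b|>8n}2^{-|b|}\le2^{-4n}\big(1-2^{-1/2}\big)^{-n}\le4^{-n}.$$

*Step 2: short distances are rare in shallow leaves.* On the region of a leaf, $u\mapsto d$ is Stanley's transfer map [13]. It is injective, since $u$ can be recovered in a topological order of the comparison outcomes. It preserves volume, since it is piecewise linear and unitriangular in that order.

Fix a leaf, a set $J$ and a vector $\sigma$ with $|\sigma|\le16n$. Inputs in this leaf with this vector and with $\sum_Jg_i\le2h$ satisfy $\sum_J2^{-\sigma_i-1}d_i\le2h$. Their volume is therefore at most

$$2^{17n}\frac{(2h)^{|J|}}{|J|!}\le2^{20n}(h/n)^{|J|},$$

where we used $n^{|J|}/|J|!\le e^n$. There are $2^n$ sets $J$ and at most $\binom{17n}{n}\le2^{17n}$ vectors $\sigma$. At most $2^{-40n}(n/h)^{|J|}$ leaves have depth below $|J|\log(n/h)-40n$. The total volume over all these choices is at most $4^{-n}$. Together with Step 1, the probability that some $J$ satisfies both

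$$\sum_{i\in J}g_i\le2h\qquad\text{and}\qquad T<|J|\log(n/h)-40n\tag{4}$$

is at most $2\cdot4^{-n}$.

*Step 3: from distances to ranks.* Suppose an ordering violates (3) for a set $J$. Conditionally on this ordering the run is fixed, and each spacing of $u$ has mean $1/(n+1)$. Hence $\sum_Jg_i$ has conditional mean at most $h$, and (4) has conditional probability at least $1/2$. So at most a fraction $4\cdot4^{-n}$ of all orderings violate (3). Each word accounts for a fraction at least $2^{-n}$ of the orderings, which proves the lemma. □

For the first part we need a perturbation that stays hidden until almost all affected observations have been examined. It comes from the following urn.

**Lemma 5.** *An urn contains $w\ge1$ balls of each of $2L$ colours, which are arranged in $L$ ordered pairs. Put $M=2wL$. In the perturbed urn, independently for each pair and with probability $1/2$, one ball of the second colour is repainted in the first. For $0\le R\le M$, let $P_0$ and $P_1$ be the laws of the colours of the first $M-R$ draws without replacement from the two urns. Then*

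$$\mathrm{KL}(P_0\|P_1)\le\frac{L^2}{R+1}.$$

*Proof.* Suppose a sequence of draws leaves $X_j$ and $X_j'$ balls of the two colours of pair $j$ in the original urn. Repainting a ball of this pair multiplies the probability of the sequence by $\frac{w+1}{X_j+1}\cdot\frac{X_j'}{w}$. Therefore

$$\frac{P_1}{P_0}=\prod_{j=1}^L\Big(\frac12+\frac{(w+1)X_j'}{2w(X_j+1)}\Big)\ge\prod_{j=1}^L\frac{X_j+X_j'+1}{2(X_j+1)}.$$

Put $Y_j=X_j+X_j'$. Under $P_0$ the variables $X_j$ and $X'_j$ are exchangeable, so

$$E\ln\big(2(X_j+1)\big)=E\ln\Big(2\sqrt{(X_j+1)(X_j'+1)}\Big)\le E\ln(Y_j+2).$$

It follows that $\mathrm{KL}(P_0\|P_1)\le\sum_jE\ln\frac{Y_j+2}{Y_j+1}\le\sum_jE\frac1{Y_j+1}$. The variable $Y_j$ is hypergeometric, and Vandermonde's identity gives

$$E\frac1{Y_j+1}=\sum_{i\ge0}\frac{\binom{2w+1}{i+1}\binom{M-2w}{R-i}}{(2w+1)\binom MR}\le\frac{M+1}{(2w+1)(R+1)}\le\frac L{R+1}.\qquad\square$$

We now apply both lemmas to a word that runs along the boundary of the confidence band.

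**Theorem 6.** *For $\Lambda\ge2$, every comparison algorithm for Problem T with failure probability at most $\eta$ has cost at least $(1-2\eta)\,n\Lambda-O(n\log\Lambda)$.*

*Proof.* We may assume that $\Lambda$ exceeds a large constant. Put

$$\lambda=\lceil\Lambda\rceil,\qquad a=\lfloor\delta m\rfloor=\lfloor K_\alpha\sqrt n\rfloor,\qquad t=\lceil\varepsilon m\rceil+1,$$

$$L=\lambda t,\qquad w=\lceil\lambda^5t/\beta\rceil,\qquad M=2wL,\qquad R=2wt=M/\lambda,\qquad k=\lfloor(m-a)/M\rfloor.$$

We have $\beta/2\le\varepsilon n/2\le t\le3\varepsilon n$. Hence $w\le2\lambda^5t/\beta$ and $t^2/\beta\le9n2^{-\Lambda}$. Since $\beta\ge1$, this gives

$$M\le36\lambda^62^{-\Lambda}n,\qquad w^2\le36\lambda^{10}2^{-\Lambda}n,\qquad \frac{L^2}{R}\le\frac{\beta}{2\lambda^3}.\tag{5}$$

In particular $w\le a$. Using $\Lambda\le\log n$, we also get $2kM\ge n-2a-2M=(1-O(1/\lambda))\,n$.

*The hard word.* Consider

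$$\mathtt y^{a-w}\,(\mathtt y^w\mathtt x^w)^{2Lk}\,\mathtt x^{a-w}\,(\mathtt{yx})^{m-a+w-kM}.$$

Here $0\le W\le a$, so inputs with this word must be accepted. Call each of the $2Lk$ factors $\mathtt y^w\mathtt x^w$ a *cell*, and group the cells into $k$ *blocks* of $2L$ consecutive cells. An observation in a block is *exposed* once it has been compared with another observation of the same block.

*The perturbation.* Fix a block and one of the two letters. Call the $M$ observations with that letter in that block the *targets*, and number the cells of the block from 1 to $2L$. Independently for each $j\le L$, make the following move with probability $1/2$:

- If the letter is $\mathtt y$, move one $\mathtt y$ from cell $L+j$ to the $\mathtt y$-run of cell $j$.
- If the letter is $\mathtt x$, move one $\mathtt x$ from cell $j$ to the $\mathtt x$-run of cell $L+j$.

After $X$ moves, $W$ reaches $a+X$. This happens at the end of the $\mathtt y$-run of cell $L$ in the first case, and of cell $L+1$ in the second. As $a+t>(\delta+\varepsilon)m$, the perturbed word must be rejected when $X\ge t$.

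For $\lambda\ge16$, Hoeffding's inequality gives $P(X<t)\le e^{-L/8}\le\min\{e^{-\lambda/8},e^{-\beta}\}$. Also $\eta\le2^{-\beta}$. A random input with the perturbed word is therefore accepted with probability at most

$$\eta'=\min\{\eta+e^{-\lambda/8},\,2^{1-\beta}\}.$$

*Most targets must be exposed.* Let $E$ be the event that the algorithm accepts after exposing at most $M-R$ targets. Let $p$ and $p'\le\eta'$ be its probabilities on random inputs with the hard and the perturbed word.

Both inputs can be generated in the same way. Deleting the target letters leaves the same word, and we assign indices to its letters at random. The remaining $M$ indices are the targets. They receive their cells from a random arrangement of the balls of the respective urn in Lemma 5. Independent continuous keys order the targets within each cell.

The cell of a target affects a comparison only if the other observation belongs to the same block. We may thus draw the cell of a target at the moment it becomes exposed. By exchangeability, these are draws without replacement. Hence $E$ is determined by the first $M-R$ draws and by independent randomness that has the same law in both experiments. By Lemma 5 and (5), the inequalities (2) hold with divergence at most $\beta/(2\lambda^3)$.

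If $\beta\le\lambda$, the first inequality gives $p\le\eta+O(1/\lambda)$. If $\beta>\lambda$, the second gives

$$p\le\frac{\beta/(2\lambda^3)+\ln2}{(\beta-1)\ln2}=O(1/\lambda).$$

The hard word is accepted with probability at least $1-\eta$. So on this word, more than $(1-1/\lambda)M$ targets are exposed with probability at least $1-2\eta-O(1/\lambda)$.

*Counting comparisons.* Let $J$ be the set of all exposed observations on a random input with the hard word. Summing over the $2k$ choices of targets gives

$$E|J|\ge(1-2\eta-O(1/\lambda))\,n.$$

Every member of $J$ has gap at most $2M$. We apply Lemma 4 with $h=2M$ for each outcome of the algorithm's random choices and obtain

$$E\,T\ge E|J|\cdot\log\frac n{2M}-O(n).$$

By (5), the logarithm is at least $\Lambda-O(\log\Lambda)$, and the theorem follows. □

When $Q=O(n)$, the usual lower bound argument for sampling (cf. [2]) suffices.

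**Lemma 7.** *Every comparison algorithm for Problem T with failure probability at most $\eta$ has cost $\Omega(\min\{n,Q\})$.*

*Proof.* Put $p_0=(1-\alpha)/6$ and $b=\max\{4/p_0,\beta/1000\}$. A majority vote over $O(1)$ runs has failure probability at most $2^{-b}$. Let $C$ be its cost. On independent uniform data in $(0,1)$ it accepts with probability at least $2p_0$. By Markov's inequality, it accepts within $C/p_0$ comparisons with probability at least $p_0$.

Put $\rho=\delta+\varepsilon+\sqrt{b/m}$, which is at most $1/4$ because $\beta\le n/10$. Now give the $y_i$ the density $1+2\rho$ on $(0,1/2)$ and $1-2\rho$ on $(1/2,1)$. Hoeffding's inequality for $G_e(1/2)-F_e(1/2)$ yields $P(\Delta\le\delta+\varepsilon)\le e^{-b}$. So the acceptance probability is at most $2^{1-b}$.

The first $C/p_0$ comparisons involve at most $2C/p_0$ observations. Each contributes divergence at most $-\frac12\ln(1-4\rho^2)\le4\rho^2$. By (2),

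$$p_0(b-1)\ln2\le8\rho^2C/p_0+\ln2.$$

Thus $C=\Omega(b/\rho^2)$. Since $\rho^2=O(\varepsilon^2+b/n)$, the claim follows. □

Combining the bounds gives the main result.

**Theorem 8.** *For equal sample sizes, $1/n\le\varepsilon\le1/10$ and $0\le\eta\le1/3$, the optimal cost of a comparison algorithm is $\Theta(n\log(1+Q/n))$ for both Problem D and Problem T. For $\Lambda\ge2$ it lies between $(1-2\eta)n\Lambda-O(n\log\Lambda)$ and $n\Lambda+O(n\log\Lambda)$.*

*Proof.* Problem T reduces to Problem D without further comparisons. The upper bounds are Theorem 3, and the refined lower bound is Theorem 6. Since $1-2\eta\ge1/3$, the latter is $\Omega(n\Lambda)$ once $\Lambda$ exceeds a constant. For smaller $\Lambda$ we have $n\log(1+Q/n)=O(\min\{n,Q\})$, and Lemma 7 applies. □

### 4.4 Lower bounds for algebraic computation trees

An algorithm could try to avoid ordering the data by computing with it, for instance through moments. We show that this cannot improve the order of the error-free bound.

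We use the theorem of Ben-Or [1]: the inputs in $\mathbb R^m$ that follow a given path of length $T$ in an algebraic computation tree form a set with at most $2^{O(m+T)}$ connected components. It is usually applied by counting the components of the accepted set. A tolerance obstructs this, because observations can pass each other one at a time without forcing a rejection. We apply the theorem to many coordinate flats instead.

**Lemma 9.** *Let $K\ge2$ be an integer. Suppose an algebraic computation tree rejects every input whose word contains more than $m/(2K)$ consecutive letters $\mathtt y$. Fix the $x_i$, and let the $y_i$ be independent with a common density. Then the tree accepts within $T$ steps with probability at most $2^{O(n+T)}K^{-n/4}$.*

*Proof.* Choose grid points $c_1<\dots<c_{K-1}$ that divide $\mathbb R$ into $K$ open intervals of probability $1/K$. A *face* is a product of $m$ factors, each of which is one of these intervals or a grid point. A *box* is a face of full dimension and has probability $K^{-m}$.

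Let $S\subset\mathbb R^m$ be the set of vectors $y$ that reach a given accepting leaf of depth at most $T$. We may assume that $S$ has positive Lebesgue measure. The values computed along the path are rational functions of $y$. A test with outcome zero must then concern a function that vanishes identically, so $S$ is open.

No point of $S$ has more than $m/2$ coordinates at grid points. Otherwise more than $m/(2K)$ of its coordinates would equal the same $c_j$. A small perturbation would make all observations distinct and these coordinates consecutive in the joint order, while staying in $S$. Such an input must be rejected.

For each box meeting $S$, choose a face $\phi$ of least dimension that lies in the closure of the box and meets $S$. By minimality, $S$ misses the relative boundary of $\phi$. Hence $S\cap\phi$ is nonempty, open and closed in $S\cap\operatorname{aff}\phi$, so it contains a connected component of that set. Different faces with the same affine hull are disjoint and yield different components.

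The flat $\operatorname{aff}\phi$ fixes at most $m/2$ coordinates at grid points. There are at most $2^mK^{m/2}$ such flats. Substituting the fixed coordinates into the path, Ben-Or's theorem shows that $S$ has at most $2^{O(m+T)}$ components in each of them. Finally, a face lies in the closure of at most $2^m$ boxes.

So $S$ meets at most $2^{O(m+T)}K^{m/2}$ boxes and has probability at most $2^{O(m+T)}K^{-m/2}$. Summing over at most $3^T$ leaves proves the lemma. □

The resulting bounds hold on typical data from the null hypothesis, and hence also in the worst case.

**Theorem 10.** *Let the observations be independent with a common density. Each of the following statements holds with probability at least $1-\alpha-o(1)$.*

*(a) An algebraic computation tree that solves Problem T or Problem D on all inputs takes $\Omega(n\log(1/\varepsilon))$ steps.*

*(b) An algebraic computation tree that distinguishes $s_{opt}=1$ from $s_{opt}\le8K_\alpha n^{-1/4}$ on all inputs takes $\Omega(n\log n)$ steps. In particular, so does a tree that approximates $s_{opt}$ within a fixed additive error below $1/2$.*

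*Proof.* In (b), let acceptance mean the answer $s_{opt}=1$. In both parts the tree accepts whenever $\Delta\le\delta$, which has probability $1-\alpha+o(1)$. If Lemma 9 applies, then for some absolute $c>0$ the tree accepts within $cn\log K-2n$ steps with probability at most $2^{-n}$.

A word with more than $m/(2K)$ consecutive letters $\mathtt y$ gives an interval of $G_e$-mass above $1/(2K)$ and $F_e$-mass 0. Any mixture within $\delta$ of $F_e$ gives this interval mass at most $2\delta$. Therefore

$$\Delta>\frac1{4K}\qquad\text{and}\qquad s_{opt}\le4K\delta.$$

For (b), take $K=\lfloor n^{1/4}\rfloor$.

For (a), take $K=\lfloor1/(4(\delta+\varepsilon))\rfloor\ge2$. Since $\varepsilon\ge1/n$, we have $K=\Omega(\varepsilon^{-1/2})$. This gives the lower bound $\frac c2n\log(1/\varepsilon)-O(n)$. In addition, every accepting path reads at least half of the $y_i$, since otherwise the unread ones could be moved above all other observations. So it has length $\Omega(n)$. The larger of the two bounds is $\Omega(n\log(1/\varepsilon))$. □

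By Theorem 3 with $\eta=0$, part (a) is tight.

## 5 Application

We first evaluate Theorem 8 in some natural regimes. We then determine the average cost of the ordinary test when the simulation is correct.

### 5.1 Cost at typical tolerances

Table 1 lists the optimal number of comparisons for Problems D and T. All entries except the first hold up to a factor $1+o(1)$.

| tolerance $\varepsilon$ | failure probability $\eta$ | comparisons |
|---|---|---|
| $n^{-1/2}$ | $1/3$ | $\Theta(n)$ |
| $n^{-1/2}$ | $1/n$ | $n\log\log n$ |
| $n^{-\gamma}$, $\frac12<\gamma\le1$ | $1/n$ | $(2\gamma-1)\,n\log n$ |
| $n^{-\gamma}$, $0<\gamma\le1$ | $0$ | $\gamma\,n\log n$ |

Table 1: Consequences of Theorem 8, for fixed $\gamma$.

The case $\gamma=1$ shows that the single bit produced by the exact test costs asymptotically as much as sorting in the worst case. By Theorem 6, this remains true for any failure probability tending to zero.

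### 5.2 Cost under the null hypothesis

For error-free algorithms, every word that must be accepted is hard.

**Lemma 11.** *Let $0\le\varepsilon\le1/10$, and fix a word with $\Delta\le\delta$. On a random input with this word, an error-free comparison algorithm for Problem T makes at least $n\log\frac1{2\delta+\varepsilon}-40n$ comparisons with probability at least $1-2^{2-n}$.*

*Proof.* Fix the algorithm's random choices. Almost surely this gives a deterministic algorithm that is correct on all orderings. Consider its run on an input with the given word, which ends in acceptance.

For $0\le j<n$, let $Y_j$ be the set of those $y_i$ of rank above $j$ whose smaller partners all have rank at most $j$. Moving all of $Y_j$ directly behind the first $j$ observations changes no comparison outcome. The new input is therefore accepted too, so $W(j)+|Y_j|\le(\delta+\varepsilon)m$. Since $W(j)\ge-\delta m$, we get $|Y_j|\le(2\delta+\varepsilon)m$.

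An observation $y_i$ with gap $r$ belongs to at least $r$ of the sets $Y_j$. So the gaps of the $y_i$ sum to at most $(2\delta+\varepsilon)mn$. By symmetry, the same holds for the $x_i$. Now apply Lemma 4 with $h=(2\delta+\varepsilon)n$ and with $J$ the set of all observations. □

A rejection, on the other hand, can be verified at a single point. This is why the significance level appears in the leading constant.

**Theorem 12.** *Among error-free, possibly randomised comparison algorithms that decide whether $\Delta\le\delta$ for equal sample sizes, the least expected number of comparisons under $H_0$ is*

$$\Big(\frac{1-\alpha}2+o(1)\Big)\,n\log n.$$

*Proof.* Under $H_0$ the ordering is uniform given its word, and $P(\Delta\le\delta)\to1-\alpha$. As $\log\frac1{2\delta}=\frac12\log n-O(1)$, Lemma 11 with $\varepsilon=0$ gives the lower bound.

For the upper bound, put $\varepsilon=1/(\sqrt n\log n)$ and $\theta=\varepsilon/8$, and proceed in three stages.

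1. Summarise both samples with $\eta=1/\log n$, and find a point $z$ maximising $|\widehat F-\widehat G|$. Evaluate $|F_e(z)-G_e(z)|$ exactly, and reject if it exceeds $\delta$.
2. Summarise both samples with $\eta=0$. Accept if $\|\widehat F-\widehat G\|\le\delta-2\theta$.
3. Sort and decide exactly.

Every answer is correct. By Lemma 2, the first two stages cost $O(n\log\log n)$ and at most $(\frac12+o(1))\,n\log n$ expected comparisons on every input. The third costs $O(n\log n)$.

If its summaries are valid, stage 1 rejects whenever $\Delta>\delta+4\theta$. Stage 2 accepts whenever $\Delta\le\delta-4\theta$. Since $\theta\sqrt n\to0$, Smirnov's theorem shows that stage 2 is reached with probability $1-\alpha+o(1)$ and stage 3 with probability $o(1)$. Adding the expected costs completes the proof. □

## 6 Conclusion

For unordered samples of equal size, the bound $O(n\log(1/\varepsilon))$ of [12] can be attained, and no error-free algorithm using comparisons and the four arithmetic operations improves its order. Theorem 8 gives the possible gain for comparison algorithms that may fail. For fixed $\eta>0$, linear cost is possible precisely when the tolerance is at least a constant fraction of the band's radius. In every regime considered, demixing has the same order of cost as the test that precedes it.

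Several questions remain. Our lower bound for algorithms that may fail is proved for comparisons only, and we do not know whether it extends to randomised algebraic computation trees. None of the superlinear bounds applies to machines that can round or inspect the bits of the observations. For fixed $\eta>0$, the leading constant in Theorem 8 is only located between $1-2\eta$ and 1. It would also be useful to know the corresponding trade-off for very unequal sample sizes, and for the Cramér-von Mises and Anderson-Darling distances suggested in [12].
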